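# Supervisor Localization of Timed Discrete-Event Systems with Prescribed Observations: Sharp Memory Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study supervisor localization in the Brandin–Wonham framework when each local preemptor and controller has its own prescribed set of observable events, and the preemptors may share the task of preempting the clock. We characterize all solutions, and determine the worst-case memory (logarithm of the state size) of a local automaton up to a factor $n^{o(1)}$. Here $n$ is the number of closed-loop states. If a solution with $k$ local automata exists, then there is one in which each automaton uses at most
$$r+n^{1/2+o(1)}\min\{1,\,kg/\sqrt n\}^{1/(3+2\theta)}$$
bits, where $\theta=\ln k/\ln(k\ln n)$. The parameter $r$ counts the initial state and the states entered by the automaton's observed non-tick events; $g$ counts these states together with the observed steps between them that can take arbitrarily long. Both terms are needed, the second for all $k\ge2$ and $g\ge10$. We also show that under full observation, preemptors that share their task can be exponentially smaller than those induced by any preemption cover.

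## 1 Introduction

Supervisor localization, introduced by Cai and Wonham [2], decomposes a monolithic supervisor into control strategies for individual agents. Zhang, Cai, Gan, Wang and Wonham [1] extended it to the timed discrete-event systems (TDES) of Brandin and Wonham [3]. Their main result [1, Theorem 3] states that the automata induced by preemption covers and control covers jointly reproduce the monolithic controlled behavior. The condition is sufficient only, and the events that each automaton must observe are a by-product of the construction.

In this paper the designer prescribes what each local automaton observes. We ask which families of automata are then correct, and how much memory they need. A feature of the timed setting is that an automaton can make up for missing observations by counting ticks, and the main problem is to determine the cost of this counting.

Several related results are available. The closest is that of Zhang and Cai [4], who localize relatively observable and coobservable timed behaviors under partial observation and delay. Their covers are built on up to $2^n$ uncertainty sets of an $n$-state supervisor. Existence conditions for decentralized supervisors go back to the coobservability of Rudie and Wonham [5], with timed versions by Nomura and Takai [6] and Miura and Takai [7]. Tsitsiklis [8] showed that partial observation can force exponential state size, and Moreira, Pighizzini and Reis [9] gave optimal bounds for a single automaton with a partially specified behavior. Applied to ticks, Chrobak's analysis of unary automata [10, 11] gives exact state estimators with $r+n^{1/2+o(1)}$ bits (Section 4.2). This is the best bound we can derive from earlier work. In the other direction, Geffert and Pighizzini [12] constructed complementary unary languages with $n$-state nondeterministic automata that need at least $n^{1/3}$ bits deterministically.

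The principal contribution of this paper is a localization theorem with matching upper and lower memory bounds, uniform in the number $k$ of local automata (Theorem 5). For bounded $g\ge10$, the worst-case memory is $n^{\gamma+o(1)}$ bits, with $\gamma$ as follows.

| $k$ | bounded, $\ge2$ | $(\ln n)^a$ | $n^\kappa$, $0<\kappa\le\frac12$ | $\ge\sqrt n$ |
|---|---|---|---|---|
| $\gamma$ | $\frac13$ | $\frac{2a+1}{5a+3}$ | $\frac{2+\kappa}{5}$ | $\frac12$ |

The difficulty is that the automata cannot be reduced independently. When one preemptor forgets information, the others inherit part of its task, and their counters restart at different events. We handle this with a pumping lemma that holds for all the automata with one common threshold.

The paper is organized as follows. Section 2 recalls the TDES model, and Section 3 formulates the problem and characterizes its solutions. Section 4 gives the construction and the main result, Section 5 treats two examples, and Section 6 concludes. The arithmetic lemmas and the lower bounds are proved in the Appendix.

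## 2 Preliminaries on Timed Discrete-Event Systems

A TDES [3] is specified by a finite deterministic graph of *activities*, whose events $\sigma\in\Sigma_{act}$ carry time bounds $(l_\sigma,u_\sigma)$. Time is measured by an additional event $tick$. The timer of $\sigma$ runs while $\sigma$ remains defined at the current activity, and restarts when $\sigma$ occurs or becomes undefined. The event may occur once its timer has run for $l_\sigma$ ticks. No $tick$ is possible once it has run for $u_\sigma$ ticks. Activities and timer values form the states of a generator
$$\mathbf G=(Q,\Sigma,\delta,q_0,Q_m),\qquad \Sigma=\Sigma_{act}\,\dot\cup\,\{tick\},$$
with closed behavior $L(\mathbf G)$ and marked behavior $L_m(\mathbf G)$.

Let $\Sigma_{hib},\Sigma_{for}\subseteq\Sigma_{act}$ be the prohibitible and the forcible events. Let
$$\mathbf{SUP}=(X,\Sigma,\xi,x_0,X_m)$$
be a reachable, nonblocking generator with $\emptyset\ne L_m(\mathbf{SUP})\subseteq L_m(\mathbf G)$, and put $K=L(\mathbf{SUP})$. We assume that it is *controllable*: if $s\in K$ and $s\sigma\in L(\mathbf G)-K$, then either $\sigma\in\Sigma_{hib}$, or $\sigma=tick$ and $s\alpha\in K$ for some $\alpha\in\Sigma_{for}$. This covers the optimal supervisor of [1] and the controllable sublanguages used in [4].

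We also assume that the state of $\mathbf{SUP}$ determines the state of $\mathbf G$; otherwise replace $\mathbf{SUP}$ by its reachable product with $\mathbf G$. Write $n=|X|$, and define:

- $En(\sigma)$, the states of $X$ at which $\sigma$ is defined;
- $Dis(\sigma)$, the other states of $X$ whose plant state admits $\sigma$;
- $Un$, the states outside $X_m$ whose plant state is marked;
- $K(Z)=\{s\in K\mid\xi(x_0,s)\in Z\}$, for $Z\subseteq X$.

Throughout, $o(1)$ denotes a quantity bounded by a function of $n$ alone that tends to zero.

## 3 Formulation of Localization Problem

Let $I\neq\emptyset$ contain one index for each prohibitible event (a *controller*) and one for each forcible event (a *preemptor*). An event of both kinds receives two indices. Put $e_i=\beta$ if $i$ is the controller of $\beta$, and $e_i=tick$ if $i$ is a preemptor. Fix an integer $k\ge|I|$.

For each $i$ an *observation set* $O_i\subseteq\Sigma$ is prescribed, with natural projection $P_i:\Sigma^*\to O_i^*$. A *local automaton* $\mathbf{LOC}_i$ is a complete deterministic automaton over $O_i$, with finite state set $Y_i$, a set of *veto states*, and a set of marker states. It *vetoes after* $s$ (resp. *marks* $s$) if $P_is$ leads to a veto state (resp. marker state).

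Let $L(\mathbf{LOC})$ consist of the strings with no prefix $se_i$ such that $\mathbf{LOC}_i$ vetoes after $s$. Let $L_m(\mathbf{LOC})$ consist of those among them that every local automaton marks. These are the languages of the synchronous product, once unobserved events are selflooped and $e_i$ is deleted at the veto states.

The *Supervisor Localization Problem* is to construct local automata with the following two properties.

**(P1)** $L(\mathbf G)\cap L(\mathbf{LOC})=K$ and $L_m(\mathbf G)\cap L_m(\mathbf{LOC})=L_m(\mathbf{SUP})$.

**(P2)** If $s\in K$ and $s.tick\in L(\mathbf G)-K$, then some preemptor whose event $\alpha$ satisfies $s\alpha\in K$ vetoes after $s$.

The *strict* problem requires in addition that every preemptor that vetoes after such an $s$ have $s\alpha\in K$. This enforces, on the closed loop, the defining property of a local preemptor in [1]. All our results hold for both problems.

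Define the *protected set* $Z_i=En(e_i)$. In the strict problem, the preemptor of $\alpha$ has instead
$$Z_i=En(tick)\cup\big(Dis(tick)-En(\alpha)\big).$$

**Proposition 1.** *A family of local automata is a solution if and only if the following hold for every $s\in K$, with $x=\xi(x_0,s)$.*

*(a) If $x\in Z_i$, then $\mathbf{LOC}_i$ does not veto after $s$. If $x\in X_m$, then every local automaton marks $s$.*

*(b) If $x\in Dis(\beta)$ with $\beta\in\Sigma_{hib}$, then the controller of $\beta$ vetoes after $s$. If $x\in Dis(tick)$, then the preemptor of some $\alpha$ with $x\in En(\alpha)$ vetoes after $s$. If $x\in Un$, then some local automaton does not mark $s$.*

*Proof.* Condition (a) is equivalent to $K\subseteq L(\mathbf{LOC})$ and $L_m(\mathbf{SUP})\subseteq L_m(\mathbf{LOC})$, together with strictness where this is required. Given (a), the first and third clauses of (b) follow from (P1), and the second is (P2).

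Conversely, assume (a) and (b). If $s\in K$ and $s\sigma\in L(\mathbf G)-K$, then $\sigma\in\Sigma_{hib}\cup\{tick\}$ by controllability, so (b) gives $s\sigma\notin L(\mathbf{LOC})$. Induction on length yields the first equality in (P1), and the last clause of (b) yields the second. ∎

The control equivalence in [1, Theorem 3] is an instance of the non-strict case. In an automaton induced by a cover, the current cell contains $\xi(x_0,s)$. Take as veto states the cells disjoint from $En(e_i)$, and complete the automaton by selfloops. Then (a) holds, and the consistency relations of [1] give (b), with the control covers providing the marking clause. Covers, however, make *every* eligible preemptor veto, whereas (b) needs only one.

## 4 Procedure of Supervisor Localization

Each local automaton will store a set of states, recorded at its last observed non-tick event, and a counter of the ticks since that event. We first describe this structure and then shorten the period of the counter.

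### 4.1 Durations of Unobserved Behavior

Fix $i\in I$ and put $\Gamma_i=O_i-\{tick\}$. Call a string *quiet* if it contains no event of $\Gamma_i$. The set $R_i$ of *entry states* consists of $x_0$ and the targets of all $\Gamma_i$-transitions of $\mathbf{SUP}$. For $y,y'\in R_i$, $\sigma\in\Gamma_i$ and $Z\subseteq X$, define the *duration sets*
$$
\begin{aligned}
T(y,\sigma,y')&=\{\,|P_iu| : u\text{ quiet},\ \xi(y,u\sigma)=y'\,\},\\
T(y,Z)&=\{\,|P_iu| : u\text{ quiet},\ \xi(y,u)\in Z\,\}.
\end{aligned}
$$
A triple $(y,\sigma,y')$ is a *slow link* if its duration set is infinite. Put
$$r_i=|R_i|,\qquad g_i=r_i+(\text{number of slow links}).$$

The next lemma is a form of Chrobak's theorem [10, 11]. The Appendix includes a proof.

**Lemma 2.** *There is a set $\mathcal M_i$ of positive integers, with sum at most $n$, such that each duration set $T$ agrees on $[11n^2,\infty)$ with the union of a family $\mathcal A(T)$ of residue classes with moduli in $\mathcal M_i$.*

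Note that $\mathcal A(T)$ is empty when $T$ is finite.

### 4.2 Clocked Estimators

Choose a *threshold* $\tau\ge11n^2$ and a *period* $\ell\ge1$. Enlarge each duration set to
$$T^+=T\cup\{t\ge\tau\mid t\in A+\ell\mathbb Z\text{ for some }A\in\mathcal A(T)\}.$$
For $t\ge\tau$, membership in $T^+$ depends only on $t\bmod\ell$. The *estimator* with parameters $(\tau,\ell)$ is constructed as follows.

**(Step 1)** The states are the pairs $(U,t)$ with $U\subseteq R_i$ and $0\le t<\tau+\ell$. The initial state is $(\{x_0\},0)$.

**(Step 2)** An observed $tick$ increments $t$, with $\tau+\ell-1$ followed by $\tau$. An event $\sigma\in\Gamma_i$ leads from $(U,t)$ to
$$\big(\{y'\mid(\exists y\in U)\ t\in T^+(y,\sigma,y')\},\,0\big).$$

**(Step 3)** The state $(U,t)$ *suspects* $Z$ if $t\in T^+(y,Z)$ for some $y\in U$. It is a veto state if it does not suspect $Z_i$, and a marker state if it suspects $X_m$.

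The estimator has $2^{r_i}(\tau+\ell)$ states. Cutting a string at its $\Gamma_i$-events and using $T\subseteq T^+$, we obtain
$$P_is\in P_iK(Z)\ \Longrightarrow\ \text{the estimator suspects $Z$ after $s$}.\tag{1}$$
Hence every estimator satisfies condition (a).

If $\ell=\operatorname{lcm}\mathcal M_i$, then $T^+=T$ and (1) is an equivalence. We call such an estimator *exact*. Since $|\mathcal M_i|\le\sqrt{2n}$, the exact estimator with $\tau=11n^2$ satisfies
$$\log_2|Y_i|\le r_i+O(\sqrt n\ln n).\tag{2}$$

All inexact estimators will use the same threshold
$$\tau^*=(k+1)(N+1),\qquad N=(2n^2)^{k+1}.$$
The ordinary pumping lemma does not apply to their product at this length, since each of them already has more than $\tau^*$ states. The following lemma takes its place.

**Lemma 3.** *Let $x\in X$ and $I'\subseteq I$. For each $j\in I'$, take a set $Z'_j\subseteq X$ and an estimator that is exact or has threshold $\tau^*$. Let $S$ be the set of $s\in K(\{x\})$ after which each $j\in I'$ suspects $Z'_j$. If a factor of $s\in S$ contains at least $\tau^*$ ticks, then it has a subfactor $u$, containing between $1$ and $N$ ticks, such that replacing $u$ by any positive power of $u$ keeps the string in $S$.*

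*Proof.* For each $j\in I'$ we describe a nondeterministic machine that reads $s$ and ignores the events outside $O_j$. It starts at $x_0$ and has two modes.

In *tracking mode* it holds a state $x'\in X$. On $\sigma\in O_j$ it moves to any $\xi(x',v\sigma)$ with $P_jv=\epsilon$. It accepts if such a string $v$ leads from $x'$ into $Z'_j$.

At the start, or on reaching an entry state $y$ by an event of $\Gamma_j$, it may switch to *counting mode*. It then chooses $c\in\mathcal M_j$ and holds $(y,c,a)$, where $a$ counts the subsequent ticks modulo $c$. The next event $\sigma\in\Gamma_j$ ends this counting phase. It may lead to $y'$ if $a\in A+\ell_j\mathbb Z$ for some $A\in\mathcal A(T(y,\sigma,y'))$ of modulus $c$, where $\ell_j$ is the period of estimator $j$. Acceptance in counting mode is defined likewise from $T(y,Z'_j)$. For an exact estimator we omit this mode.

Call a run *legal* if each of its counting phases contains at least $\tau^*$ ticks. By the definition of $T^+$, estimator $j$ suspects $Z'_j$ after $s$ if and only if its machine has a legal accepting run on $s$. Each machine has at most $n+n^2$ states. Together with $\mathbf{SUP}$, the machines therefore have at most $N$ joint states.

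Fix legal accepting runs on $s$. Shorten the given factor so that it begins and ends with a tick and contains exactly $\tau^*$ ticks. By legality, each machine ends at most one counting phase inside it. These at most $k$ events cut the factor into at most $k+1$ pieces, one of which contains at least $N+1$ ticks. The joint states after two of its first $N+1$ ticks coincide. Let $u$ be the string read between them.

No counting phase ends during $u$. A machine that is counting at the start of $u$ thus stays in the same phase throughout. A machine that is tracking at the start is also tracking at the end, and so never counts during $u$. Repeating $u$ therefore gives accepting runs with the same counting phases, some of them lengthened. These runs are legal, and $\mathbf{SUP}$ still ends at $x$. ∎

The period will be supplied by the next lemma, which is proved in the Appendix. From now on $n\ge3$ and
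$$\theta=\frac{\ln k}{\ln k+\ln\ln n}\in[0,1).$$

**Lemma 4.** *Let $k\le\sqrt n$, and let $\mathcal M$ be a set of positive integers with sum at most $n$. For $\nu=1,\dots,h$, let $\mathcal A_\nu$ be a family of residue classes with moduli in $\mathcal M$, and $\mathcal B_\nu$ a family with moduli at most $N$. Suppose that $A\cap B=\emptyset$ whenever $A\in\mathcal A_\nu$ and $B\in\mathcal B_\nu$. Then there is $\ell\ge1$ such that $(A+\ell\mathbb Z)\cap B=\emptyset$ for all these pairs, and*
$$\ln\ell\le(khn^{1+\theta})^{1/(3+2\theta)}\,n^{o(1)}.$$

### 4.3 Main Result

Define
$$\Psi(n,k,g)=\sqrt n\,\min\Big\{1,\frac{kg}{\sqrt n}\Big\}^{1/(3+2\theta)}=\min\Big\{\sqrt n,\ (kgn^{1+\theta})^{1/(3+2\theta)}\Big\}.$$

**Theorem 5.** *The following hold for the Supervisor Localization Problem, strict or not, with arbitrary observation sets.*

*(i) A solution exists if and only if the exact estimators satisfy condition (b). They do so when every $O_i=\Sigma$.*

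*(ii) If a solution exists, then there is one such that, simultaneously for all $i\in I$,*
$$\log_2|Y_i|\le r_i+\Psi(n,k,g_i)\,n^{o(1)}.$$

*(iii) For all sufficiently large $n$, all $k\ge2$ and all $g\ge10$, there is a solvable instance with $|X|\le n$, $|I|\le k$ and every $g_i\le g$, in which every solution has a preemptor with*
$$\log_2|Y_i|\ge\Psi(n,k,g)\,n^{-o(1)}.$$

*(iv) For every $m\ge1$ there is a solvable instance with $|I|=2$, $|X|=m+7$, $r_i=m+5$ and $g_i\le3m+15$, in which every solution has a preemptor with at least $2^m$ states.*

Thus for $k\ge2$ and $10\le g\le n$, the worst-case memory of the largest local automaton in a best solution is
$$\big(g+\Psi(n,k,g)\big)\,n^{\pm o(1)}.$$

Part (i) is a coobservability condition of the kind found in [5, 6]. The new content lies in the memory bounds. Part (ii) improves the second term of (2) by a power of $n$ whenever $kg_i\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. It concerns restricted observation, since under full observation copies of $\mathbf{SUP}$ already form a solution. The gain over [1] in that case is shown in Section 5.1.

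We prove (i) and (ii) here, and (iii) and (iv) in the Appendix.

*Proof of Theorem 5(i).* In any solution, (a) implies that $\mathbf{LOC}_i$ vetoes after $s$ only if $P_is\notin P_iK(Z_i)$. Likewise it leaves $s$ unmarked only if $P_is\notin P_iK(X_m)$. The exact estimator vetoes, or withholds the mark, in all these cases. So the exact estimators inherit (b) from any solution. Conversely, they always satisfy (a).

If every $O_i=\Sigma$, an exact estimator suspects $Z$ after $s\in K$ precisely when $\xi(x_0,s)\in Z$. Condition (b) then follows from controllability. ∎

*Proof of Theorem 5(ii).* Start with the exact estimators of threshold $11n^2$, which form a solution by (i). Those with $kg_i\ge\sqrt n$ meet the bound by (2). Those with $tick\notin O_i$ have at most $2^{r_i}$ reachable states. We replace the others one at a time by estimators of threshold $\tau^*$, keeping a solution at each stage. Let $i$ be the next index, so that $\mathbf{LOC}_i$ is still exact.

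*1. The decisions left to $i$.* If $i$ is the controller of $\beta$, put $S_1=K(Dis(\beta))$. If $i$ is a preemptor, let $S_1$ consist of the $s\in K(Dis(tick))$ after which no other preemptor with $s\alpha\in K$ vetoes. Let $S_2$ consist of the $s\in K(Un)$ that all the other automata mark. Consider the two pairs
$$(D,Z)=(P_iS_1,\,Z_i)\qquad\text{and}\qquad(D,Z)=(P_iS_2,\,X_m).$$
The current family satisfies (b) and $\mathbf{LOC}_i$ is exact, so $D\cap P_iK(Z)=\emptyset$ for both pairs. To preserve (b), it suffices that the new estimator not suspect $Z$ after any word of $D$.

Both $S_1$ and $S_2$ are unions, over $x$, of sets of the form treated in Lemma 3. Consequently, if $w\,tick^t\,v\in D$ and $t\ge\tau^*$, there is $d$ with $1\le d\le N$ such that
$$w\,tick^{t+md}\,v\in D\quad\text{for all }m\ge0.\tag{3}$$

*2. Durations to be avoided.* Fix one of the pairs $(D,Z)$. For $y\in R_i$, put $F(y)=\{P_iu\mid\xi(y,u)\in Z\}$. Call $(y,w)\in R_i\times O_i^*$ *safe* if $wF(y)\cap D=\emptyset$. By Step 1, $(x_0,\epsilon)$ is safe. Define
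$$
\begin{aligned}
T'(y,\sigma,y')&=\{t\mid(\exists w)\ (y,w)\text{ is safe and }(y',\,w\,tick^t\sigma)\text{ is not}\},\\
T'(y,Z)&=\{t\mid(\exists w)\ (y,w)\text{ is safe and }w\,tick^t\in D\}.
\end{aligned}
$$
If $t\in T(y,\sigma,y')$, then $tick^t\sigma F(y')\subseteq F(y)$. If $t\in T(y,Z)$, then $tick^t\in F(y)$. Hence each $T'$ is disjoint from the corresponding $T$.

*3. Choice of the period.* Let $\mathcal B(T')$ be the family of residue classes of modulus at most $N$ whose sufficiently large members all lie in $T'$. By (3), these classes cover $T'\cap[\tau^*,\infty)$. They are disjoint from the classes of $\mathcal A(T)$, because two intersecting classes share arbitrarily large integers.

Over the two choices of $(D,Z)$, at most $2g_i$ of the pairs $(T,T')$ have $\mathcal A(T)\ne\emptyset$. Apply Lemma 4 to them. With the resulting period $\ell$ and threshold $\tau^*$,
$$T^+\cap T'=\emptyset\quad\text{for every pair }(T,T'),\tag{4}$$
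and $\ln\ell\le\Psi(n,k,g_i)n^{o(1)}$.

*4. Correctness.* Let $w$ be empty or end in $\Gamma_i$, and let it lead the new estimator to $(U,0)$. We claim that $(y,w)$ is safe for every $y\in U$. This holds for $w=\epsilon$. If $y'$ is stored after $w\,tick^t\sigma$, then $t\in T^+(y,\sigma,y')$ for some $y\in U$. By induction $(y,w)$ is safe, so by (4) the pair $(y',\,w\,tick^t\sigma)$ is safe too.

Now write a word of $D$ as $w\,tick^t$, with $w$ as above. Every $y\in U$ has $t\in T'(y,Z)$, and hence $t\notin T^+(y,Z)$. So the estimator does not suspect $Z$, and (b) is preserved. Condition (a) holds by (1).

Finally, $\ln\tau^*=O(k\ln n)$, and $k\le kg_i\le\Psi(n,k,g_i)$ because $kg_i<\sqrt n$. The size $2^{r_i}(\tau^*+\ell)$ therefore meets the bound. ∎

## 5 Case Studies

### 5.1 Shared Preemption under Full Observation

Recall from [1] that a preemption cover for $\alpha$ is a cover of $X$ with two properties. No cell meets both $En(tick)$ and $Dis(tick)\cap En(\alpha)$, and the successors of a cell under any one event lie in a single cell.

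**Proposition 6.** *For all $m,k\ge2$ there is an instance with $k$ forcible events that has a strict solution with $m+1$ states per preemptor, while every preemption cover has at least $m^k$ cells.*

*Proof.* Take activities $0,\dots,k$, *check* and *end*. All are marked, all events have bounds $(0,\infty)$, and none is prohibitible. For $1\le j\le k$ and $1\le v\le m$, event $a_{j,v}$ leads from $j-1$ to $j$, and event $b_{j,v}$ leads from $k$ to *check*. Forcible events $\alpha_1,\dots,\alpha_k$ lead from *check* to *end*. The specification forbids $tick$ at *check* precisely when $b_{j,v}$ matches an earlier $a_{j,v}$. It is controllable.

Preemptor $j$ stores the value $v$ of $a_{j,v}$. It enters one additional veto state on $b_{j,v}$, and leaves that state on any forcible event. Proposition 1 shows that this is a strict solution.

Suppose a cell of a preemption cover contains states reached at activity $k$ by two different vectors of values. Some $b_{j,v}$ matches exactly one of the vectors. It sends the two states into a cell that meets both $En(tick)$ and $Dis(tick)\cap En(\alpha)$, a contradiction. ∎

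The gap is nearly the largest possible. Given any solution, group the states $\xi(x_0,s)$ by the joint state of the preemptors after $s$. By Proposition 1 this is a preemption cover, and its number of cells is at most the product of their sizes.

### 5.2 Manufacturing Cell

In the cell of [1, Section 5], machine $i$ starts and finishes a part of type $j$ by the events $\alpha_{ij}$ and $\beta_{ij}$. The supervised schedule is as follows.

| time | 1 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| events | $\alpha_{11},\alpha_{22}$ | $\beta_{11}$ | $\beta_{22}$, then $\alpha_{12}$ | $\alpha_{21}$ | $\beta_{12},\beta_{21}$ |

The architecture obtained in [1] communicates $\beta_{22}$ to machine 1 and $\alpha_{12}$ to machine 2. In fact $\beta_{22}$ alone suffices. Let each machine observe $tick$ and its own events, and let machine 1 also observe $\beta_{22}$. Enable and force:

- $\alpha_{11}$ and $\alpha_{22}$ exactly when the owner's observation is the single event $tick$;
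- $\alpha_{12}$ exactly when the observation of machine 1 ends in $\beta_{22}$;
- $\alpha_{21}$ exactly when the observation of machine 2 ends in $\beta_{22}.tick$.

Each machine marks once it has finished both parts. Conditions (a) and (b) can be read off the schedule.

Conversely, $\beta_{22}$ must be observed by the controller of $\alpha_{12}$. At time 5, the event $\alpha_{12}$ is eligible in the plant and disabled just before $\beta_{22}$, and it is enabled just after.

## 6 Conclusions

We have characterized the solutions of the timed localization problem with prescribed observations, and determined their worst-case memory up to a factor $n^{o(1)}$ for $k\ge2$ and $10\le g\le n$. The exponent depends on the number of local automata even when that number is polylogarithmic. The bounds are worst-case bounds, and the procedure does not minimize the automata for a given plant. Choosing the observation sets so as to balance communication against memory remains a topic for further study.

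## Appendix

We prove Lemmas 2 and 4 and the lower bounds in Theorem 5. We repeatedly use the fact that $a\bmod c$ and $b\bmod d$ intersect if and only if $a\equiv b\pmod{\gcd(c,d)}$.

### A.1 Proof of Lemma 2

If $tick\notin O_i$, all durations are zero, and we take $\mathcal M_i=\emptyset$. Otherwise form a digraph on $X$ with an arc from $x$ to $\xi(x,v.tick)$ whenever $P_iv=\epsilon$. Each duration set is the set of lengths of walks from a vertex $y$ to some set of target vertices.

For each strongly connected component that contains a cycle, put the gcd $c$ of its cycle lengths into $\mathcal M_i$. The sum of these numbers is at most $n$. Let $\mathcal A(T)$ consist of the classes $t\bmod c$, where $t$ is the length of a walk from $y$ to a target through a vertex $v$ of such a component. Every walk of length at least $n$ is of this kind.

Conversely, take such a walk. Its parts before and after $v$ can each be shortened to length below $nc$, preserving their lengths modulo $c$. The total length is then below $2n^2$.

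The closed walks at $v$ of length at most $3n$ have gcd $c$, since one can go to any simple cycle of the component, traverse it or not, and return. Schur's bound [13] says that positive integers with gcd $1$ and maximum $b$ represent every integer at least $b^2$ as a nonnegative integer combination. Hence every multiple of $c$ that is at least $9n^2$ is the length of a closed walk at $v$. So all members of the class from $11n^2$ onward lie in $T$. ∎

### A.2 Proof of Lemma 4

We use a set-pair inequality for residue classes. The argument by disjoint random events follows the proofs of the inequalities of Bollobás and Tuza [14, 15], and the weights $p^{-\eta}$ are those of Rankin's trick. Below, $p$ denotes a prime.

**Lemma 7.** *Let $B_j\subseteq A_j$ be residue classes with moduli $d_j$ and $c_j$ respectively, for $1\le j\le J$. Suppose that $B_j\cap A_l=\emptyset$ for $j\ne l$. Then for every $\eta>0$,*
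$$\sum_jc_j^{-1-\eta}\prod_{p\mid d_j}(1-p^{-\eta})\le1.$$

*Proof.* Note that $c_j\mid d_j$. Choose $z$ uniformly modulo $\prod_jc_j$. Independently, for each prime $p$ dividing some $d_j$, choose $\lambda_p\ge0$ with $\Pr(\lambda_p=a)=(1-p^{-\eta})p^{-\eta a}$. The $j$th summand is the probability of the following event: $z\in A_j$, and for every $p\mid d_j$ the exponent of $p$ in $c_j$ equals $\lambda_p$.

Suppose the events for $j\ne l$ both occur. Every prime dividing $\gcd(d_j,c_l)$ then has the same exponent in $c_j$ and $c_l$, so $\gcd(d_j,c_l)\mid c_j$. The members of $B_j$ are congruent to $z$ modulo $c_j$, and $z\in A_l$. Thus $B_j$ meets $A_l$, a contradiction. The events are therefore disjoint. ∎

For large $n$, put $\varepsilon=(\ln\ln n)^{-1/2}$, $\eta=\theta+\varepsilon(1-\theta)$ and $\Lambda=\log_2(nN)=O(k\ln n)$. Since $(k\ln n)^{1-\theta}=\ln n$, we have $\Lambda^{1-\eta}=O((\ln n)^{1-\varepsilon})$. An integer $d\le nN$ has at most $\Lambda$ prime factors. Splitting them at $\Lambda$ gives
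$$\sum_{p\mid d}p^{-\eta}\le\Lambda^{1-\eta}\Big(1+\sum_{p\le\Lambda}\frac1p\Big)=O\big((\ln n)^{1-\varepsilon}\ln\ln n\big).$$
Also $-\ln(1-p^{-\eta})\le2p^{-\eta}/\eta$ and $\eta\ge\varepsilon$, so $\prod_{p\mid d}(1-p^{-\eta})\ge n^{-o(1)}$. As $\eta\le\theta+\varepsilon$, a system in Lemma 7 with all $c_j\le\min\{M,n\}$ and all $d_j\le nN$ satisfies
$$J\le M^{1+\theta}n^{o(1)}.\tag{5}$$

Now call $\ell$ *adequate* if it has the disjointness property required in Lemma 4. The number $\operatorname{lcm}\mathcal M$ is adequate. Let $\ell$ be its least adequate divisor, and let $\omega$ be the number of primes dividing $\ell$. Every prime power dividing $\ell$ is at most $n$, so $\ln\ell\le\omega\ln n$. Assume $\omega\ge1$.

For each prime $q\mid\ell$, the number $\ell/q$ is inadequate. So there are an index $\nu(q)$ and classes $A_q\in\mathcal A_{\nu(q)}$, $B_q\in\mathcal B_{\nu(q)}$, with moduli $c_q,d_q$, such that $A_q+(\ell/q)\mathbb Z$ meets $B_q$. Necessarily $q\mid c_q$.

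Let $\bar c_q$ be $\gcd(c_q,\ell)$ with all factors $q$ removed, and let $\bar A_q$ be the class modulo $\bar c_q$ containing $A_q$. Two facts follow.

- Since $\bar A_q\supseteq A_q+(\ell/q)\mathbb Z$, the class $\bar B_q=\bar A_q\cap B_q$ is nonempty. Its modulus is at most $nN$.
- If $\nu(q)=\nu(q')$ and $q\nmid d_{q'}$, then $\gcd(\bar c_q,d_{q'})=\gcd(c_q,\ell,d_{q'})$. Adequacy of $\ell$ gives $\bar A_q\cap B_{q'}=\emptyset$.

At least half of the primes $q$ exceed $\omega/2$. Each member of $\mathcal M$ serves as $c_q$ for at most $\log_2n$ primes, so $\sum_qc_q\le n\log_2n$. Hence at least $\omega/4$ primes satisfy both $q>\omega/2$ and $c_q\le4n\log_2n/\omega$. For them,
$$\bar c_q\le c_q/q\le M:=8n\log_2n/\omega^2.$$

At least $\omega/(4h)$ of these primes have the same $\nu(q)$. Join two of them if either divides the modulus $d$ belonging to the other. This graph has average degree at most $2\log_2N$. By Turán's theorem it has an independent set of size
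$$J\ge\frac{\omega}{4h(2\log_2N+1)}.$$
On this set the classes $\bar B_q\subseteq\bar A_q$ satisfy the hypothesis of Lemma 7. Since $\log_2N=O(k\ln n)$, inequality (5) yields $\omega^{3+2\theta}\le khn^{1+\theta+o(1)}$. ∎

### A.3 Proof of Theorem 5(iii)

As in [12], a residue class will select which primes are tested. The new point is that additional preemptors allow the selecting classes to overlap, so that many more of them fit below a given modulus.

*1. From periodic sets to a plant.* Suppose we are given sets $S_{\nu,j}\subseteq\mathbb Z$, for $1\le\nu\le h$ and $1\le j\le k_0$, with
$$\bigcap_jS_{\nu,j}=\emptyset\quad\text{for every }\nu.\tag{6}$$
Each is presented as a union of periodic sets with periods at least $2$. Let $W$ be the sum of all these periods.

Build an activity graph with initial activity $s_1$ as follows. Every arc not given a label below carries a new event of its own.

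- There is a chain $s_1,\dots,s_{k_0}$, in which the arc leaving $s_j$ is labelled $o_j$.
- For each $\nu$ there is a chain $f_{\nu,1},\dots,f_{\nu,k_0}$, in which the arc entering $f_{\nu,j}$ is labelled $o_j$. An arc $\gamma_\nu$ leads from $f_{\nu,k_0}$ to *end*.
- Each periodic set in $S_{\nu,j}$ has a cycle whose length is its period. The cycle is entered from $s_j$ and has exits to $f_{\nu,j}$. Place the exits so that the lengths of paths from $s_1$ to *end* through this cycle belong to the periodic set and include all its large members.
- There is a cycle on two activities $w,w'$, both entered from $s_1$. Each $\gamma_\nu$ leads from $w$ to *alarm*.
- Forcible events $\alpha_1,\dots,\alpha_{k_0}$ lead from *alarm* to *end*.

Give the forcible events bounds $(0,\infty)$ and all other events bounds $(1,1)$. No event is defined at both ends of an arc, so every non-forcible arc takes exactly one tick. Mark all states, let $\Sigma_{hib}=\emptyset$, and forbid $tick$ at *alarm*. The optimal supervisor is the plant with that one transition removed. It has $O(W+hk_0)$ states.

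Preemptor $j$ observes $tick$, $o_j$, all $\gamma_\nu$ and all forcible events. It has at most $h+4$ entry states. At most $3h$ slow links leave the initial state, at most $h$ leave $s_{j+1}$, and there are no others. Hence $g_j\le5h+4$.

At *alarm* every preemptor has observed a word $tick^t\gamma_\nu$. A path to *end* through a cycle entered from $s_j$ contains every $o_l$ except $o_j$. Thus exact estimator $j$ vetoes after this word if $t\notin S_{\nu,j}$. If $t\in S_{\nu,j}$ is large, (a) forbids preemptor $j$ to veto. By (6) the instance is solvable, strictly so because all forcible events are eligible at *alarm*. Moreover, in every solution and for large $t$:

$(*)$ after $tick^t\gamma_\nu$, preemptor 1 vetoes if $t\in\bigcap_{j\ge2}S_{\nu,j}$, and does not veto if $t\in S_{\nu,1}$.

*2. Parameters.* We may assume $kg\le\sqrt n/\ln^2n$. Otherwise decrease $k$ and $g$, keeping $k\ge2$ and $g\ge10$, until their product is within a factor $2$ below this value. This changes $\Psi$ by a factor $n^{o(1)}$. Put
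$$h=\Big\lfloor\frac{g-4}5\Big\rfloor,\qquad k'=\Big\lfloor\frac k2\Big\rfloor,\qquad M=\Big\lfloor\Big(\frac n{k^2g^2\ln^2n}\Big)^{1/(3+2\theta)}\Big\rfloor.$$
Then $M\le n^{1/3}$, and $M\to\infty$ uniformly in $k$ and $g$.

*3. Selecting classes.* We claim that there are residue classes $A_1,\dots,A_J$ with moduli at most $M$, and at most $k-1-k'$ periodic sets called *filters*, with these properties:

- $M\le J\le M^{1+\theta}$ and $J\ge M^{1+\theta}n^{-o(1)}$;
- each filter has period at most $2Jn^{1/3}$, with all prime factors at most $2J$;
- if $C$ is the intersection of the filters, the sets $A_j\cap C$ are nonempty and pairwise disjoint.

The $M$ classes modulo $M$, with no filters and $C=\mathbb Z$, give $J=M$. This suffices for $k<6$, where $\theta=o(1)$. For $k\ge6$, put
$$z_0=\min\{M,\ k\ln n/50\},\qquad b=\lceil\ln M/\ln z_0\rceil,\qquad z=M^{1/b},$$
so that $\sqrt{z_0}\le z\le z_0$. Let $\mathcal P$ be the set of primes in $(z/2,z]$. For large $n$ we have $|\mathcal P|\ge z/(3\ln z)$.

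Take all classes obtained by prescribing nonzero residues at exactly $b$ primes of $\mathcal P$. Their moduli are at most $M$. If $|\mathcal P|\ge b$, their number is at least
$$(|\mathcal P|/b)^b(z/4)^b\ \ge\ M^2(12\ln M)^{-b}\ \ge\ M^{1+\theta}n^{-o(1)}.\tag{7}$$
For the last inequality, either $z_0=M$ and $b=1$, or $b\le1+\ln M/\ln z_0$ and $\ln(12\ln n)/\ln z_0=1-\theta+o(1)$.

If the left side of (7) is below $M$, as happens when $|\mathcal P|<b$, the classes modulo $M$ already suffice. Otherwise keep the classes just defined, discarding some if there are more than $M^{1+\theta}$.

For each $j$, choose $a_j\in A_j$ divisible by all primes of $\mathcal P$ not used by $A_j$. An integer congruent to $a_j$ modulo every $p\in\mathcal P$ lies in $A_j$ and in no other class.

Group $\mathcal P$ greedily into blocks with products at most $n^{1/3}$. Two consecutive blocks have product above $n^{1/3}$, and $\prod_{p\le z}p\le4^z$. So the number of blocks is at most $1+k/6\le k-1-k'$. Choose a prime $p_0\in(J,2J]$. To a block with product $c$ assign the filter
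$$\bigcup_j\,(j\bmod p_0)\cap(a_j\bmod c).$$
An integer in $C$ determines $j$ by its residue modulo $p_0$, and is congruent to $a_j$ modulo every $p\in\mathcal P$. Each $j$ arises in this way. This proves the claim.

*4. The lower bound.* Put $\omega=hJk'$. Denote the first $\omega$ primes above $2J$ by $q_{\nu,j,l}$, with $\nu\le h$, $j\le J$ and $l\le k'$. They are all $O(\omega\ln n)$. Define
$$S_{\nu,1}=\bigcup_{j,l}A_j\cap(0\bmod q_{\nu,j,l}),\qquad S_{\nu,1+l}=\bigcup_jA_j\cap(1\bmod q_{\nu,j,l}),$$
and take the filters as the remaining sets for each $\nu$. Then $k_0\le k$.

An integer in all the sets for one $\nu$ would lie in a unique $A_j$. It would then be congruent to both $0$ and $1$ modulo some $q_{\nu,j,l}$. So (6) holds.

Since $\omega^2M\le k^2g^2M^{3+2\theta}\le n/\ln^2n$, the supervisor has
$$O(\omega^2M\ln n+\omega n^{1/3})=O(n/\ln n)$$
states, which is at most $n$ for large $n$.

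Take any solution. The states of preemptor 1 after $tick^t$ are eventually periodic in $t$, with some period $\ell\le|Y_1|$. Suppose that $q=q_{\nu,j,l}$ does not divide $\ell$. Choose a large $t\in A_j\cap C$ congruent to $1$ modulo $q_{\nu,j,l'}$ for every $l'$. Then $t$ lies in all the sets for $\nu$ other than $S_{\nu,1}$. Adding a suitable positive multiple of $\ell$ times the modulus of $A_j$ gives an integer $t'\in A_j$ divisible by $q$, so $t'\in S_{\nu,1}$. Preemptor 1 is in the same state after $tick^t$ and $tick^{t'}$, contrary to $(*)$.

All $\omega$ primes therefore divide $\ell$, and
$$\log_2|Y_1|\ge\omega\ge kgM^{1+\theta}n^{-o(1)}=\Psi(n,k,g)\,n^{-o(1)}.\qquad∎$$

### A.4 Proof of Theorem 5(iv)

We adapt the classical language that tests the $m$th letter from the end. The initial activity is $s$, and the arcs are, for $i=1,2$ and $1\le j<m$,
$$s\xrightarrow{a_i}s'\xrightarrow{\rho}s,\qquad s\xrightarrow{\iota_i}p_i\xrightarrow{a_i}1,\qquad j\xrightarrow{a_i}j+1,$$
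$$m\xrightarrow{b}end,\qquad s\xrightarrow{b}alarm\xrightarrow{\alpha_i}end.$$
Event $\rho$ has bounds $(1,\infty)$, and all others have bounds $(0,\infty)$. Only $\alpha_1,\alpha_2$ are forcible, and no event is prohibitible. Mark all states and forbid $tick$ at *alarm*. Activity $s'$ has two timer states and every other activity has one, so $|X|=m+7$.

Preemptor $i$ observes everything except $\rho$ and $\iota_i$. It has $m+5$ entry states and at most $2m+10$ slow links.

Consider a string reaching *alarm*. For preemptor $i$, it looks like a string reaching *end* precisely when its $m$th last letter from $\{a_1,a_2\}$ exists and equals $a_i$. At most one preemptor is confused in this way, so the instance is strictly solvable. In every solution, preemptor 1 must veto when that letter is $a_2$, and must not veto when it is $a_1$.

Execute a word of $\{a_1,a_2\}^m$ with $tick.\rho$ after each letter. Two distinct words differ at some position. A common continuation makes that position the $m$th last and then ends with $b$, so preemptor 1 must distinguish the two words. It therefore has at least $2^m$ states. ∎
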